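# Solving Relational MDPs with Exogenous Events to Any Accuracy in Total Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symbolic planning in relational MDPs with independent, object-centered exogenous events and additive rewards. The template method of Joshi et al. computes a monotonic lower bound on the optimal value function of such problems, but this bound need not approach the optimum. We give a symbolic algorithm that keeps the monotonic lower bound, needs fewer assumptions, and converges geometrically in *total* reward. When each decision affects a bounded number of objects, as in inventory control, the error summed over all $n$ objects is $O(\gamma^i)$ after $i$ iterations, independently of $n$. We also determine the cost of this guarantee. In the worst case, the number of variables that a generalized first order decision diagram needs for total error $\epsilon$ is a tower of twos of height $\Theta(\log(1/\epsilon))$. The lower bound holds for arbitrary aggregation operators and under the original assumptions.

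## 1 Introduction

A relational Markov Decision Process (RMDP) describes infinitely many planning problems at once, one for each collection of objects. In a *service domain* the objects also change on their own. The standard example is inventory control (IC), where a truck refills shops while customers arrive independently at every shop and empty it. The agent is paid for each stocked shop, so the reward is a sum over objects. With $n$ shops, a single step has exponentially many outcomes.

Symbolic dynamic programming (SDP) [2,20] seeks one expression for the value function that is valid for all $n$. Sanner and Boutilier [17] extended it to exogenous events using approximations without error bounds. Marwitz et al. [15] plan exactly by counting indistinguishable objects, but for a given number of objects. Khardon and Sanner [12] survey the area and note that problems combining exogenous events with additive rewards remain poorly understood. The closest work to ours is that of Joshi, Khardon, Tadepalli, Raghavan and Fern [11]. Their *template method* uses generalized first order decision diagrams (GFODDs) [10]. Their main theorem states that, under four assumptions A1–A4, its iterates satisfy
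$$V_i\le V_{i+1}\le T[V_i]\le V^*,$$
where $T$ is the Bellman backup. The theorem does not bound $V^*-V_i$.

The scale of such a bound matters. Following [11], we divide the total reward by $n$ and work with averages. In IC the truck serves one shop per step, so *every* policy is within $O(1/n)$ of optimal. An error bound of $\epsilon$ on the average therefore says nothing about decisions in large instances, even if it holds for all $n$. To certify a policy we need error $\epsilon/n$, that is, error $\epsilon$ in total reward.

The main contribution of this paper is an algorithm that achieves this accuracy with a diagram that does not depend on $n$. It satisfies the chain of inequalities above without A3 and with a weaker form of A4, and it is never worse than the template method. In addition, on every state,
$$V^*-V_i\le \frac{3\gamma^i}{(1-\gamma)^2}\,\min\Big\{1,\ \frac{\Delta\,\gamma^{-\log^*\Delta}}{n}\Big\},$$
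where $\gamma$ is the discount factor and $\Delta$ bounds the number of objects that one decision affects. In IC we have $\Delta=1$, whatever the road network.

Our second contribution is a matching lower bound. The number of variables in our diagrams grows as a tower of twos, so the algorithm is not practical as stated. We prove that no GFODD avoids this growth, whatever its aggregation operators and however it is computed. The results are theoretical, and complete proofs are in the appendix.

## 2 Preliminaries: Relational MDPs and Service Domains

We use the model of [11]. Throughout, $0<\gamma<1$ and $h=1/(1-\gamma)$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and let $\log^*k$ be the least $j$ with $\mathrm{tow}(j)\ge k$.

**Relational Expressions and GFODDs:** Fix finitely many predicates and constants. A state is a finite interpretation with $n\ge2$ objects. The *type* of a tuple $x$ in a state lists the truth values of all atoms, including equalities, over the entries of $x$ and the constants. An *open expression* $f(x)$ is a non-negative function of the type of $x$, and can be written as a decision diagram. We write $f_s(x)$ for its value in state $s$.

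A GFODD with $K$ variables has the form
$$\mathrm{agg}^1_{x_1}\cdots\mathrm{agg}^K_{x_K}\,f(x_1,\dots,x_K).$$
Each variable ranges over all objects, and each aggregation operator maps finite multisets of reals to reals. Our algorithm uses only the form $\max_x\mathrm{avg}_yW(x,y)$, where $x$ is a tuple and $y$ is a single variable. This form is closed under maximum by the *equality test* of [11]: add two max variables $e,e'$ and use "if $e=e'$ then $W$ else $W'$".

**Agent Actions:** There are finitely many action templates $A(p)$, each with finitely many deterministic variants $A_j(p)$. The probability of a variant is an open expression in $p$. The truth value of an atom after a variant is an open expression in $p$ and the arguments of the atom. Every ground action $a$ is available in every state, and $a_j(s)$ denotes the result of its $j$th variant. Hence:

**(L1)** The type of $x$ in $A_j(p)(s)$ is a function of the type of $(p,x)$ in $s$.

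**Exogenous Events and Rewards:** The assumptions of [11] are as follows.

- **A1.** After the agent acts, an event $E(o)$ occurs for every object $o$. Events are specified like agent actions. They occur simultaneously and independently, and do not interfere.
- **A2.** $E(o)$ changes only unary atoms of $o$. The predicates it can change are called *special*.
- **A3.** Special predicates do not appear in the preconditions of agent actions.
- **A4.** The reward is $R=\max_x\mathrm{avg}_y\,r(x,y)$, and special predicates appear in $r$ only with argument $y$.

We assume only A1, A2 and

- **A4′.** The reward is $R=\max_x\mathrm{avg}_y\,r(x,y)$, for any open expression $r$.

The tuple $x$ may be empty. By scaling we take $0\le r\le1$.

Event probabilities take finitely many values. We can therefore generate the events from independent, identically distributed *seeds* $\omega_o$ in a fixed finite set $\Omega$, so that the variant of $E(o)$ is determined by $\omega_o$ and the type of $o$. Every seed value has probability at least some $\rho>0$. Let $s^\omega$ be the result of applying all events to $s$. By A1 and A2:

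**(L2)** The type of $x$ in $s^\omega$ is a function of its type in $s$ and of the seeds of the entries of $x$ and of the constants.

The Bellman backup, whose fixed point is $V^*$, is
$$T[V](s)=R(s)+\gamma\max_a\sum_j\Pr(a_j\mid s)\ \mathbb E\,V\big(a_j(s)^\omega\big).\tag{1}$$

## 3 Model and Algorithms for Accuracy in Total Reward

We first measure how many objects a decision affects. Let $b(y)$ be an open expression with values in $[0,1]$, called a *base reward*. Let $\psi_s(y)=\sum_{t\ge1}\gamma^t\,\mathbb E\,b_{s_t}(y)$, where $s_t$ is obtained from $s$ by $t$ rounds of events and no agent actions. Put $\phi=b+\psi$. By (L2), $\psi$ and $\phi$ are open expressions, and
$$\psi_s(y)=\gamma\,\mathbb E\,\phi_{s^\omega}(y),\qquad 0\le\psi\le\gamma h,\qquad 0\le\phi\le h.\tag{2}$$

For an integer $\Delta\ge1$, a state has *width at most $\Delta$* if there is a base reward such that the following hold in that state and in every state reachable from it.

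- **W1.** For each tuple $x$, at most $\Delta$ objects $y$ have $r(x,y)\ne b(y)$.
- **W2.** Each ground action variant of positive probability changes $\psi(y)$ for at most $\Delta$ objects $y$.

Every state has width at most $n$. Width is used only in the analysis, and the algorithm knows neither $\Delta$ nor $b$.

**Example: IC Domain.** Let $b(y)=r(y)$ indicate that $y$ is a stocked shop. Then $\psi(y)$ depends only on the stock of $y$. Unloading changes it for one shop, and loading and driving change it for none, so the width is 1. This remains true with several inventory levels, several consumption rates, many trucks, or an arbitrary road network.

The next lemma uses $\Phi(s)=\sum_y\phi_s(y)$ as a shaping potential in the sense of [16]. It shows that all policies are within $2\Delta h^2/n$ of each other.

**Lemma 1.** *Let $s_0$ have width at most $\Delta$. For any rule that chooses an action and a tuple $x_t$ at each time $t$ from the history,*
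$$\Big|\,\mathbb E\sum_{t\ge0}\gamma^t\sum_y r_{s_t}(x_t,y)-\Phi(s_0)\Big|\le\Delta h^2 .$$

### 3.1 The Watch List Method

The template method binds its max variables before the events occur. The exact backup binds them after seeing all $n$ events. Our method chooses $k$ objects in advance and binds the variables after seeing the events of those objects. The choice of objects is itself a max aggregation, so it is made when the diagram is evaluated. Keeping one continuation per observation is the idea behind the classical backup for partially observable MDPs [18].

Given $V=\max_x\mathrm{avg}_yW(x,y)$, the method regresses over the events in four steps.

1. **Watching:** Introduce variables $z=(z_1,\dots,z_k)$, and write $\omega_z=(\omega_{z_1},\dots,\omega_{z_k})$.
2. **Splitting:** For each $\sigma\in\Omega^k$ introduce a fresh copy $x^\sigma$ of $x$. Let $\xi$ consist of $z$ and all the copies.
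3. **Regression:** Compute $W'_s(\xi,y)=\mathbb E\,W_{s^\omega}(x^{\omega_z},y)$.
4. **Lifting:** Return $X_k[W]=\max_\xi\mathrm{avg}_yW'(\xi,y)$.

By (L2), step 3 is a finite sum over the seeds of the objects named by variables and constants. The equality atoms determine which of these seeds coincide. Thus $W'$ is an open expression, computed without knowing $n$.

Write $g_x(\omega)=\mathrm{avg}_yW_{s^\omega}(x,y)$. Then $\mathrm{avg}_yW'_s=\sum_\sigma\mathbb E[\mathbf 1\{\omega_z=\sigma\}\,g_{x^\sigma}]$, and each copy is optimized separately. Therefore
$$X_k[W](s)=\max_z\ \mathbb E\Big[\max_x\mathbb E[g_x\mid\omega_z]\Big]\ \le\ \mathbb E\max_xg_x=\mathbb E\,V(s^\omega).\tag{3}$$

Agent actions are handled as in standard SDP. For each template $A$, take a separate copy $\xi^j$ of $\xi$ for each variant and form
$$Q^A_s\big(p,x^0,(\xi^j)_j,y\big)=r_s(x^0,y)+\gamma\sum_j\Pr(A_j(p)\mid s)\,W'_{A_j(p)(s)}(\xi^j,y).\tag{4}$$
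This is an open expression by (L1). Averaging over $y$ and then maximizing over $A$ and the other variables gives
$$T_k[W](s)=R(s)+\gamma\max_a\sum_j\Pr(a_j\mid s)\,X_k[W](a_j(s)).\tag{5}$$

Starting from $R$ can leave a truncation error of order $n\gamma^i$ in total reward. Instead we fix any template $A^\circ$ and let $W_0(x,p,y)$ be the expected discounted sum of $r(x,y)$ when $A^\circ(p)$ is repeated forever. This is the unique solution of
$$W_s(x,p,y)=r_s(x,y)+\gamma\sum_j\Pr(A^\circ_j(p)\mid s)\ \mathbb E\,W_{A^\circ_j(p)(s)^\omega}(x,p,y),\tag{6}$$
a finite linear system with one unknown for each type of $(x,p,y)$.

The algorithm is
$$V_0=\max_{x,p}\mathrm{avg}_yW_0,\qquad V_{i+1}=\max\{V_i,\ T_{k_i}[W_i]\}.$$
Here $W_{i+1}$ joins $W_i$ and the expressions $Q^A$ by equality tests. We set
$$M_i=\mathrm{tow}(c_0+5i),\qquad k_i=\mathrm{tow}(c_0+5i+3),$$
where $c_0$ is a sufficiently large constant depending only on the domain and $\gamma$.

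By induction $0\le W_i\le h$. Also, $W_i$ has at most $M_i$ variables, because one iteration turns $M_i$ variables into $O(k_i+|\Omega|^{k_i}M_i)\le 2^{2^{k_i}}=M_{i+1}$ variables.

The diagram defines a policy $\pi_i$. In state $s$, take a maximizing binding for $V_i$. Its equality tests select $W_0$ or some $Q^A$, and $\pi_i$ executes the corresponding ground action $A^\circ(p)$ or $A(p)$.

The analysis rests on two facts. The first is that only boundedly many objects distinguish one binding from another. Fix a state of width at most $\Delta$, with its base reward, and let $\mathcal S$ consist of that state and all states reachable from it. Let $\tilde{\mathcal S}$ consist of the intermediate states $a_j(s)$ with $s\in\mathcal S$ and $\Pr(a_j\mid s)>0$. The *crowd* of $y$ over $x$ in a state is the set of objects $y'$ such that $(x,y')$ has the same type as $(x,y)$. We call $y$ *crowded* over $x$ if this set has more than $\Delta$ members.

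**Lemma 2.** *If $s\in\tilde{\mathcal S}$ and $y$ is crowded over $x$ in $s$, then $(W_i)_{s^\omega}(x,y)=\phi_{s^\omega}(y)$ for every $\omega$.*

The second fact is that a maximum of arbitrarily many local functions is nearly attained by a few of them. This is a form of DNF sparsification and decision list compression, due to Gopalan, Meka and Reingold [6] and to Lovett, Wu and Zhang [13], who obtain sharper bounds for uniform bits. The use of sunflowers for this purpose also appears in [6]. We include a proof for general seeds.

**Lemma 3.** *Let $\{f_x\}$ be a finite nonempty family of $[0,1]$-valued functions, each depending on at most $w\ge1$ seeds. Let $\Lambda(w)=(4w^2\rho^{-2w-1})^{2w}$. For every integer $L\ge1$, some subfamily with at most $L$ members has expected maximum at least $\mathbb E\max_xf_x-\Lambda(w)/L$.*

Together these facts bound the loss in (3).

**Lemma 4.** *Let $\mathrm{loss}_i(s)=\mathbb E\,V_i(s^\omega)-X_{k_i}[W_i](s)$.*

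*(a) If $s\in\tilde{\mathcal S}$ and $\Delta\le M_i$, then $\mathrm{loss}_i(s)\le1/(M_i\,n)$.*

*(b) For every state $s$, $\mathrm{loss}_i(s)\le1/M_i$.*

We can now state the main result.

**Theorem 1.** *Under A1, A2 and A4′, each $V_i$ is a GFODD of the form $\max_x\mathrm{avg}_y$ with at most $\mathrm{tow}(c_0+5i)$ variables. For all $i$,*
$$V_i\le V_{i+1}\le T[V_i]\le V^*\qquad\text{and}\qquad V_i\le V^{\pi_i}.$$
*For every state $s$ with $n$ objects and width at most $\Delta$,*
$$V^*(s)-V_i(s)\le3h^2\gamma^i\min\Big\{1,\ \frac{\Delta\,\gamma^{-\log^*\Delta}}{n}\Big\}.$$

In IC, for example, $\pi_i$ loses at most $3h^2\gamma^i$ in total discounted reward, for any number of shops.

**Relation to the Template Method:** Under A1–A4, the template backup is the case $k=0$ of our backup. The larger watch lists never hurt, and they are needed for convergence.

**Observation 1.** *Under A1–A4, $V_i$ is at least the $i$th iterate of the template method. Moreover, there is a domain satisfying A1–A4, with all states of width 1, in which every template iterate has total error at least $\gamma h/4$ on every state.*

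## 4 The Number of Variables in GFODD Solutions

Without exogenous events the backup with $k=0$ is exact. It multiplies the number of variables by a constant, so polynomially many variables in $\Delta/\epsilon$ give total error $\epsilon$. In this section we show that exogenous events raise the requirement to a tower.

We construct two states that a diagram with $K$ variables cannot distinguish, but whose values are separated by a reward earned after only $O(\log^*K)$ steps. The states are the untwisted and twisted double covers of a graph of large girth. This part follows the method of Cai, Fürer and Immerman [3] and the bijection argument of Hella [8], as used for inapproximability in [1,19]. In one state all edge constraints can be satisfied, and in the other at most 68% can.

The difficulty is to turn this difference into reward quickly, since a random walk that samples one of $\ell$ edges takes $\log_2\ell$ steps. We let the events do the sampling. In each step, every good edge survives with probability $1/2$. The agent then chooses, from a fixed family, a subset of polylogarithmic size on which to continue. The size of the family is set so that the agent's gain from choosing cancels the loss from the events at density $3/4$. A gap around this density then shrinks by only a constant factor, while the number of edges drops exponentially.

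**Lemma 5.** *There are absolute constants $\eta_0\in(0,1/20]$ and $m_0$ with the following property. Let $m\ge m_0$ and $m^3\le\ell\le2^{\sqrt m}$ be integers, and let $m^{-1/4}\le\eta\le\eta_0$. There is a family $\mathcal F$ of $m$-element subsets of $\{1,\dots,\ell\}$ such that the following hold for every $Y\subseteq\{1,\dots,\ell\}$, where $Y'$ keeps each element of $Y$ independently with probability $1/2$.*

*(a) If $|Y|\ge(\frac34+\eta)\ell$, then with probability at least $1-1/m$ some $S\in\mathcal F$ has $|S\cap Y'|\ge(\frac34+\frac\eta8)m$.*

*(b) If $|Y|\le(\frac34-\eta)\ell$, then with probability at least $1-1/m$ every $S\in\mathcal F$ has $|S\cap Y'|\le(\frac34-\frac\eta8)m$.*

Applying the lemma $O(\log^*K)$ times gives the lower bound.

**Theorem 2.** *For every $\gamma\in(0,1)$ there are $\beta>0$ and two domains, the first satisfying A1–A4 and the second A1–A3 and A4′, such that the following hold for every $K$ and every GFODD $B$ with $K$ variables and arbitrary aggregation operators.*

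*(a) In the first domain, $|B-V^*|\ge\beta^{1+\log^*K}/n$ on some state of width at most 5.*

*(b) In the second domain, for every $\Delta\ge1$, $|B-V^*|\ge\beta^{1+\log^*K}\Delta/n$ on some state of width at most $\Delta$. Also, $|B-V^*|\ge\beta^{1+\log^*K}/2$ on some state.*

Solving for $i$ in Theorem 1 and for $K$ in Theorem 2 gives matching bounds.

**Corollary 1.** *Let $\epsilon\le1/2$. In every domain satisfying A1, A2 and A4′, $\mathrm{tow}(O(\log(\Delta/\epsilon)))$ variables suffice for total error $\epsilon$ on all states of width at most $\Delta$. In some such domain, $\mathrm{tow}(\Omega(\log(\Delta/\epsilon)))$ variables are necessary as $\Delta/\epsilon\to\infty$. For $\Delta=5$ this lower bound holds under A1–A4.*

## 5 Conclusions

The monotonic lower bound of [11] can be made to converge geometrically, under weaker assumptions and in the same representation. For bounded width the convergence holds in total reward, which is the scale at which policies differ. The number of variables required is a tower of height $\Theta(\log(1/\epsilon))$ in the worst case.

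Two questions remain. The hard states in Theorem 2 have an elaborate relational structure, and it would be useful to identify conditions on the state that allow small watch lists. We also do not know whether the factor $\gamma^{-\log^*\Delta}$ in Theorem 1 can be removed.

# Appendix

## 6 Proof of Lemma 1 (All Policies Are Close on Average)

Let $s$ be reachable from $s_0$, let $a$ be an action, and let $s'$ be the next state. By (2),
$$\gamma\,\mathbb E[\Phi(s')\mid s,a]=\sum_j\Pr(a_j\mid s)\sum_y\psi_{a_j(s)}(y).$$
By W2 this is within $\Delta\gamma h$ of $\sum_y\psi_s(y)$. By W1, $\sum_yr_s(x,y)$ is within $\Delta$ of $\sum_yb_s(y)$ for every $x$. Since $1+\gamma h=h$,
$$\Big|\sum_yr_s(x,y)+\gamma\,\mathbb E[\Phi(s')\mid s,a]-\Phi(s)\Big|\le\Delta h.$$
Apply this at time $t$, multiply by $\gamma^t$, take expectations and sum over $t$. The terms in $\Phi$ telescope to $-\Phi(s_0)$. ∎

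## 7 Proof of Lemma 2 (Crowded Objects Have Their Base Value)

Call an open expression $W$ *neutral* if $W_s(x,y)=\phi_s(y)$ whenever $s\in\mathcal S$ and $y$ is crowded over $x$ in $s$. An object crowded over a tuple is crowded over every subtuple. Since $\Delta\ge1$ and types include equalities, its crowd contains no entry of the tuple and no constant.

**Step 1: a neutral $W$ satisfies the conclusion of the lemma.** Let $s\in\tilde{\mathcal S}$, let $y$ be crowded over $x$ in $s$, and fix $\omega$. Obtain $\omega'$ from $\omega$ by giving the seed $\omega_y$ to the whole crowd of $y$. By (L2), $(x,y)$ has the same type in $s^\omega$ and $s^{\omega'}$, and $y$ is crowded over $x$ in $s^{\omega'}$. Every seed vector has positive probability, so $s^{\omega'}\in\mathcal S$. Hence
$$W_{s^\omega}(x,y)=W_{s^{\omega'}}(x,y)=\phi_{s^{\omega'}}(y)=\phi_{s^\omega}(y).$$

**Step 2: if $W$ is neutral, so is $Q^A$ in (4).** Let $s\in\mathcal S$ and let $y$ be crowded over the whole tuple $(p,x^0,(\xi^j)_j)$. All members of the crowd have the same value of $r(x^0,\cdot)$ and the same value of $b$. There are more than $\Delta$ of them, so W1 gives $r_s(x^0,y)=b_s(y)$.

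Let $\tilde s=A_j(p)(s)$ for a variant of positive probability. By (L1) the members of the crowd still share a type over the tuple in $\tilde s$. Thus $y$ is crowded in $\tilde s$, and $\psi$ changes for all of these members or for none. By W2, $\psi_{\tilde s}(y)=\psi_s(y)$. Step 1 applies to every copy $x^\sigma$ in $\xi^j$, so by (2)
$$\gamma W'_{\tilde s}(\xi^j,y)=\gamma\,\mathbb E\,\phi_{\tilde s^\omega}(y)=\psi_{\tilde s}(y)=\psi_s(y).$$
Therefore $Q^A_s=b_s(y)+\psi_s(y)=\phi_s(y)$.

**Step 3: every $W_i$ is neutral.** The right side of (6) is a contraction in $W$, and it preserves neutrality by the calculation in Step 2. Iterating it from the neutral expression $\phi(y)$ converges to $W_0$, so $W_0$ is neutral. An equality test selects one of two neutral expressions on subtuples, so it also preserves neutrality. The claim follows by induction, and Step 1 completes the proof. ∎

## 8 Proof of Lemma 3 (Compressing a Maximum)

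We use the sunflower lemma [5]: among more than $w!\,t^w$ distinct sets of size $w$, there are $t+1$ whose pairwise intersections all equal one set, the core.

Adding dummy seeds if necessary, assign to each $f_x$ a *support* of exactly $w$ seeds that determines it. A *term* is one of these supports together with an assignment to it. The *value* of a term is the largest value that its assignment gives to a function with that support. One function attaining this value is the term's *owner*.

List the distinct terms by non-increasing value. For every $\omega$, the owner of the first satisfied term attains $\max_xf_x(\omega)$. Let $q_1\ge q_2\ge\cdots$ be the probabilities with which the various terms are the first satisfied one.

Put $c=w\rho^{-w-1}$. We claim that $q_j\le\exp(-\rho^wd)$ whenever $d\ge1$ is an integer and $j>(cd)^w$. Since $|\Omega|\le1/\rho$, the terms corresponding to $q_1,\dots,q_j$ have more than
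$$(cd\rho)^w\ge w!\,(|\Omega|^wd)^w$$
distinct supports. So $|\Omega|^wd+1$ of these terms have distinct supports forming a sunflower, and $d+1$ of those agree on the core. Condition on the last of these $d+1$ in the list being satisfied. The other $d$ are then satisfied independently, each with probability at least $\rho^w$. The last one is therefore the first satisfied term with probability at most $(1-\rho^w)^d$. This probability is at least $q_j$, which proves the claim.

If $(cd)^w<j\le(c(d+1))^w$, then $j\le(2cd)^w$. Using $e^{-t}\le(2w/t)^{2w}$ for $t>0$, we get
$$j^2q_j\le(2cd)^{2w}\,(2w\rho^{-w}/d)^{2w}=\Lambda(w).$$
For $j\le c^w$ we have $j^2q_j\le c^{2w}\le\Lambda(w)$ directly. Hence $\sum_{j>L}q_j\le\Lambda(w)/L$. The owners of the terms corresponding to $q_1,\dots,q_L$ attain the maximum except with this probability. ∎

## 9 Proof of Lemma 4 (Loss of One Regression)

Write $M=M_i$, $W=W_i$ and $k=k_i=2^{2^{2^M}}$. By the choice of $c_0$, $M$ is as large as we need. Implicit constants depend only on the domain and $\gamma$. In particular $\Lambda(w)=2^{O(w^2)}$.

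**Part (a).** For each binding $x$ let
$$f_x(\omega)=\sum_y\big(W_{s^\omega}(x,y)-\phi_{s^\omega}(y)\big),\qquad\text{so that}\qquad n\,g_x=f_x+\Phi(s^\omega).$$
There are at most $2^{M^c}$ types of $(x,y)$, for an integer constant $c$. Hence at most $w=M2^{M^c}$ objects are not crowded over $x$ in $s$. They form a set $S_x$, which contains the entries of $x$ and the constants.

By Lemma 2, the summands with $y\notin S_x$ vanish for every $\omega$. By (L2), $f_x$ therefore depends only on the seeds in $S_x$. Also $|f_x|\le wh$.

Apply Lemma 3, after rescaling, with $L=\lceil2whM\Lambda(w)\rceil$. We obtain bindings $x^1,\dots,x^L$ with
$$\mathbb E\max_lf_{x^l}\ge\mathbb E\max_xf_x-1/M.$$
The sets $S_{x^l}$ together contain at most $wL=2^{O(w^2)}\le k$ objects. Let $z$ include them all. Each $f_{x^l}$ is then a function of $\omega_z$, and $\Phi(s^\omega)$ does not depend on $x$. By (3),
$$nX_k[W](s)\ge\mathbb E\max_lf_{x^l}+\mathbb E\,\Phi(s^\omega)\ge n\,\mathbb E\,V_i(s^\omega)-1/M.$$

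**Part (b).** If $n\le k$, let $z$ list all objects, and the loss is zero. Suppose $n>k$.

Let $\bar g_x$ be the conditional expectation of $g_x$ given the seeds of the entries of $x$ and of the constants. Given these seeds, $g_x$ is an average of $n$ independent variables in $[0,h]$, by (L2). Hoeffding's lemma [9] gives $\mathbb E\,e^{\lambda(g_x-\bar g_x)}\le e^{\lambda^2h^2/(8n)}$ for all real $\lambda$. There are at most $n^M$ bindings, so the standard maximal inequality gives
$$\delta:=\mathbb E\max_x|g_x-\bar g_x|\le h\sqrt{\frac{\ln(2n^M)}{2n}}\le\frac1{4M},$$
where the last step uses $n>k$.

Each $\bar g_x$ depends on at most $w=M+O(1)$ seeds. Lemma 3 with $L=\lceil2hM\Lambda(w)\rceil$ gives bindings $x^1,\dots,x^L$ with $\mathbb E\max_l\bar g_{x^l}\ge\mathbb E\max_x\bar g_x-1/(2M)$. Since $wL\le k$, we can let $z$ include their entries and the constants. Then
$$\mathbb E[g_{x^l}\mid\omega_z]\ge\bar g_{x^l}-\mathbb E\big[\max_x|g_x-\bar g_x|\ \big|\ \omega_z\big]$$
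for every $l$. By (3),
$$X_k[W](s)\ge\mathbb E\max_l\bar g_{x^l}-\delta\ge\mathbb E\max_xg_x-\frac1{2M}-2\delta\ge\mathbb E\,V_i(s^\omega)-\frac1M.\qquad∎$$

## 10 Proof of Theorem 1 (Monotonic Convergence in Total Reward)

The form of $V_i$ and its number of variables were established in Section 3.1.

**Monotonicity.** Equation (6) gives $V_0\le T[V_0]$. Equations (1), (3) and (5) give $T_{k_i}[W_i]\le T[V_i]$. So if $V_i\le T[V_i]$, then
$$V_i\le V_{i+1}\le T[V_i]\le T[V_{i+1}].$$
By induction this holds for all $i$. Iterating the monotone operator $T$ on $V_i\le T[V_i]$ gives $T[V_i]\le V^*$.

**The policy.** A maximizing binding for $V_i(s)$ selects $W_0$, or an expression $Q^A$ built from $W_l$ for some $l<i$. Take $l=0$ in the first case. By (6), or by (3) and (4),
$$V_i(s)\le R(s)+\gamma\,\mathbb E[V_l(s')\mid s,\pi_i(s)]\le R(s)+\gamma\,\mathbb E[V_i(s')\mid s,\pi_i(s)].$$
Iterating this inequality gives $V_i\le V^{\pi_i}$.

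**The rate.** Take $c_0$ large enough that $\sum_{l\ge0}\gamma^{-l-1}/M_l\le1$. Then any sequence satisfying
$$e_{l+1}\le\gamma e_l+1/M_l\qquad(l\ge i_0)\tag{7}$$
has $e_i\le\gamma^{i-i_0}e_{i_0}+\gamma^i$ for all $i\ge i_0$.

First let $e_l$ be the supremum of $V^*-V_l$ over all states. By (5) and Lemma 4(b), $V_{l+1}\ge T[V_l]-1/M_l$. Since $T$ is a $\gamma$-contraction, (7) holds with $i_0=0$. As $e_0\le h$, we get $e_i\le(h+1)\gamma^i\le3h^2\gamma^i$.

Next let $s$ have width at most $\Delta$, define $\mathcal S$ from $s$, and let $e_l=n\max_{\mathcal S}(V^*-V_l)$. On $\mathcal S$, both $nV^*$ and $nV_0$ are values of rules covered by Lemma 1. Thus $e_l\le e_0\le2\Delta h^2$ for all $l$.

Put $i_0=\log^*\Delta$. For $l\ge i_0$ we have $M_l\ge\Delta$. The set $\mathcal S$ is closed under transitions, so (5) and Lemma 4(a) give (7). For $i\ge i_0$ it follows that
$$e_i\le2\Delta h^2\gamma^{i-i_0}+\gamma^i\le3h^2\Delta\,\gamma^{i-i_0}.$$
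For $i<i_0$ the same final bound follows from $e_i\le2\Delta h^2$. ∎

## 11 Proof of Observation 1 (Relation to the Template Method)

Under A1–A4, special predicates appear in the template iterates only with argument $y$ [11]. Regression over the single event $E(y)$ is then our step 3 with $k=0$. So the template method starts from $U_0=r$ and lets $U_{i+1}$ be the expression for $T_0[U_i]$.

Fix the objects and the interpretation of the constants. We claim that for each binding of the max variables of $U_i$ there is a binding for $W_i$ under which $W_i\ge U_i$ for all states and all $y$. For $i=0$ this holds because $W_0\ge r$. For the inductive step, select the same action and the same $x^0$ in (4). For each variant $j$, bind all copies $x^\sigma$ in $\xi^j$ to the tuple that the inductive hypothesis provides for that variant. Expectations preserve the inequality, which proves the claim and the first statement.

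For the second statement, let the only agent action do nothing, let $E(o)$ set $sp(o)$ by a fair coin, and let $r(x,y)=\mathbf 1\{x=y\wedge sp(y)\}$. With $b=0$ every state has width 1. Each future step has expected total reward $1-2^{-n}$. The template method binds $x$ before the coins are tossed, so it credits each future step with at most $1/2$. Its total error is at least $\gamma h(1/2-2^{-n})\ge\gamma h/4$. ∎

## 12 Proof of Lemma 5 (Preserving a Density Gap)

Let $\mathrm{KL}(\theta,p)=\theta\ln\frac\theta p+(1-\theta)\ln\frac{1-\theta}{1-p}$. For a binomial variable $N$ with parameters $m,p$ we use the standard bounds [4,9]
$$\Pr(N=j)\ge\frac{e^{-m\,\mathrm{KL}(j/m,\,p)}}{m+1},\qquad\Pr(N\ge\theta m)\le e^{-m\,\mathrm{KL}(\theta,p)}\quad(\theta\ge p).$$
With $\kappa=\mathrm{KL}(\frac34,\frac38)$, Taylor expansion gives
$$\mathrm{KL}\big(\tfrac34+\alpha,\tfrac38+\alpha'\big)=\kappa+\alpha\ln5-\tfrac85\alpha'+O(\alpha^2+\alpha'^2).\tag{8}$$
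We take $\eta_0$ small and then $m_0$ large. Note that $1/m\le\eta^4$ and $\eta m\ge m^{3/4}$.

Draw $\lceil e^{\kappa m}\rceil$ independent uniform $m$-element sets to form $\mathcal F$. We show that each of (a) and (b) holds for all $Y$ with probability greater than $1/2$. Some family then satisfies both.

**Part (a).** Let $g=\lceil(\frac38+\frac\eta4)\ell\rceil$, $p=g/\ell$ and $j=\lceil(\frac34+\frac\eta8)m\rceil$. Since $\frac{\ln5}8-\frac25<-0.19$, (8) gives $\mathrm{KL}(j/m,p)\le\kappa-\eta/10$.

Fix a set of size $g$. Both $g$ and $\ell-g$ are at least $\ell/4$, so a uniform $S$ meets this set in exactly $j$ elements with probability at least
$$\binom mjp^j(1-p)^{m-j}\Big(1-\frac{4m}\ell\Big)^m\ge\frac{e^{-\kappa m+\eta m/10}}{2(m+1)}.$$
The probability that no member of $\mathcal F$ does so is at most $\exp(-e^{\eta m/10}/(2m+2))$. This is less than $2^{-\ell-1}$ because $\ell\le2^{\sqrt m}$. By a union bound, with probability greater than $1/2$ every set of size at least $g$ meets some member of $\mathcal F$ in at least $j$ elements.

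If $|Y|\ge(\frac34+\eta)\ell$, Hoeffding's inequality gives $\Pr(|Y'|<g)\le e^{-\eta^2\ell/8}\le1/m$. This proves (a).

**Part (b).** Fix $Y$ with $|Y|\le(\frac34-\eta)\ell$. Let $\theta=\frac34-\frac\eta8$ and $P(S)=\Pr_{Y'}(|S\cap Y'|\ge\theta m)$. Since $\theta\ge0.74$, Hoeffding's inequality gives $P(S)\le\mu:=e^{-m/10}$ for every $S$.

To bound the mean of $P(S)$, draw $m$ elements with replacement and toss a fair coin for each. The number of draws that lie in $Y$ and get heads is binomial, with success probability at most $\frac38-\frac\eta2$. The draws are distinct with probability at least $1/2$, and conditioned on this the count is distributed as $|S\cap Y'|$. Since $\frac45-\frac{\ln5}8>0.59$, (8) gives
$$\mathbb E_SP(S)\le2e^{-m\,\mathrm{KL}(\theta,\,3/8-\eta/2)}\le2e^{-\kappa m-\eta m/10}.$$

Thus $Z=\sum_{S\in\mathcal F}P(S)$ has mean at most $4e^{-\eta m/10}\le1/(4m)$. Its summands are independent and lie in $[0,\mu]$, so $\mathbb E\,e^{Z/\mu}\le\exp((e-1)\,\mathbb EZ/\mu)$. Markov's inequality gives
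$$\Pr(Z\ge1/m)\le\exp\big(-e^{m/10}/(2m)\big)<2^{-\ell-1}.$$
So with probability greater than $1/2$ we have $Z<1/m$ for every such $Y$. A union bound over $S\in\mathcal F$ then gives (b). ∎

## 13 Proof of Theorem 2 (A Tower of Variables Is Necessary)

**The domain.** The static predicates are $next$, $end$, $pair$ and $match$. The agent's position is given by $at$. The special predicates are $new$, $mark$ and $alive$.

The event $E(o)$ tosses a fair coin. If $o$ is new, the event sets $mark(o)$ to the result of the toss and clears $new(o)$. Otherwise it clears $alive(o)$ on tails.

The only action template is $move(a,c_1,c_2)$, with two equally likely variants. After variant $j$, $at(y)$ holds exactly when $at(a)\wedge next(a,c_1,c_2)\wedge y=c_j$ held before. An illegal move therefore removes the agent permanently.

A tuple $x=(e,p,p',q,q')$ is a *witness* if
$$at(e)\wedge end(e,p)\wedge end(e,q)\wedge match(p,q)\wedge pair(p,p')\wedge pair(q,q').$$
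For a witness, $r(x,y)=1/4$ in each of the following cases, and $r(x,y)=0$ otherwise:

- $y=e$ and $alive(y)$;
- $y\in\{p,q\}$ and $mark(y)$;
- $y\in\{p',q'\}$ and $\neg mark(y)$.

For a tuple that is not a witness, $r(x,y)=\mathbf 1\{y=e\}$. This domain satisfies A1–A4. With $b=0$, every state has width at most 5.

**The parameters.** Given $K$, let $H=4+2\log^*K$ and $D=12H+D_0$, where $D_0$ is a large even absolute constant. Put
$$\eta_d=\eta_08^{-d},\qquad\ell_H=2^D,\qquad\ell_d=2^{\sqrt{\ell_{d+1}}}\quad(1\le d<H).$$
The $\ell_d$ are powers of 4. For large $D_0$ we have $\ell_H^{-1}\le\eta_H^4$, and hence $(2H+1)/\ell_H\le\eta_H$. We also have $\ell_{d-2}\ge16^{\ell_d}$ for $3\le d\le H$, and hence $\ell_4\ge K$.

By the prime number theorem for arithmetic progressions [7], there is a prime $\nu\equiv1\pmod{116}$ in $[\ell_1,2\ell_1]$. Then $\nu\equiv1\pmod4$, and 29 is a square modulo $\nu$ by quadratic reciprocity. For such primes, Lubotzky, Phillips and Sarnak [14] construct a 30-regular graph $G$ on $\nu(\nu^2-1)/2$ vertices with girth at least $2\log_{29}\nu$ and least eigenvalue at least $-2\sqrt{29}$. Consequently:

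- Every cut contains at most a fraction $\frac12+\frac{\sqrt{29}}{30}<0.68$ of the edges.
- The girth is at least $0.4\sqrt{\ell_2}\ge0.4\cdot4^{\ell_4}>2^{K+1}$.
- The number of edges, which we call $\ell_0$, lies in $[\ell_1^3,60\ell_1^3]$.

For each $0\le d<H$, Lemma 5 applies with $(\ell,m,\eta)=(\ell_d,\ell_{d+1},\eta_d)$. Let $\mathcal F_d$ be the resulting family.

**The two states.** We define states $I_0$ and $I_1$ on the same objects. Take $\ell_H4^{|V(G)|}$ disjoint copies of $G$. Every edge is an object. Every vertex $v$ contributes two objects $(v,0)$ and $(v,1)$, related to each other by $pair$. The atom $end(e,(v,\alpha))$ holds when $v$ is an endpoint of $e$. In $I_\tau$, the atom $match((u,\alpha),(v,\alpha'))$ holds when $u$ and $v$ are adjacent and $\alpha+\alpha'\equiv\tau\pmod2$. This is the only difference between the states.

The remaining objects form the paths on which the agent moves.

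- A start node has one child. The children of that node are the level 0 nodes, one for each copy of $G$. A level 0 node *covers* the $\ell_0$ edges of its copy.
- For $d<H$, a level $d$ node covers $\ell_d$ edges, numbered arbitrarily. It has one child at level $d+1$ for each set in $\mathcal F_d$, and this child covers the corresponding edges.
- A level $H$ node is the root of a complete binary tree of depth $D$. The leaves are the $\ell_H$ edge objects that it covers.

For each parent $a$ and child $c$ in the first two items we assert $next(a,c,c)$, so the agent chooses the child. For a node $a$ with children $c_1,c_2$ in a binary tree we assert $next(a,c_1,c_2)$, so the child is random. Initially the agent is at the start node, and all objects are new, alive and unmarked. All other atoms are false.

**The values differ.** Call an edge *good* if it is alive, each endpoint has exactly one marked object, and these two objects are matched. The total reward $nR$ is $5/4$ when the agent is at a good edge, and 1 otherwise. The agent can be at an edge only at time $t^*=H+2+D$. Hence
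$$nV^*(I_\tau)=h+\tfrac14\gamma^{t^*}P_\tau,$$
where $P_\tau$ is the largest achievable probability of being at a good edge at time $t^*$. Illegal moves before that time do not help, so we may assume there are none.

The marks are fixed from time 1 on, and at time 1 all edges are alive. In each later step, every good edge stays good independently with probability $1/2$, and no edge becomes good. The agent chooses its level $d$ node at time $d+1$. Let $\theta_d$ be the fraction of the edges covered by that node that are good at that time. After time $H+1$ the agent reaches a uniformly random covered edge, which must survive $D+1$ steps. The success probability is therefore $2^{-D-1}\,\mathbb E\,\theta_H$.

In $I_0$, a given copy has exactly its objects $(v,0)$ marked, among its vertex objects, with probability $4^{-|V(G)|}$. So with probability at least $1-e^{-\ell_H}\ge1-1/\ell_H$ the agent can obtain $\theta_0=1$. Applying Lemma 5(a) at each level, it obtains $\theta_H\ge\frac34+\eta_H$ with probability at least $1-(H+1)/\ell_H$.

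In $I_1$, color a vertex $v$ by $\alpha$ if $(v,\alpha)$ is its only marked object. Every good edge joins different colors, so the good edges lie in a cut. Thus $\theta_0<0.68\le\frac34-\eta_0$ always. By Lemma 5(b), every policy has $\theta_H\le\frac34-\eta_H$ with probability at least $1-H/\ell_H$.

It follows that
$$P_0-P_1\ge2^{-D-1}\Big(2\eta_H-\frac{2H+1}{\ell_H}\Big)\ge2^{-D-1}\eta_H.$$
Since $H$, $D$ and $t^*$ are $O(1+\log^*K)$, there is $\beta>0$ depending only on $\gamma$ such that
$$n\big(V^*(I_0)-V^*(I_1)\big)=\tfrac14\gamma^{t^*}(P_0-P_1)\ge2\beta^{1+\log^*K}.\tag{9}$$

**The diagram has the same value on both states.** Let $\bar a$ be a tuple of $j\le K$ objects. Let $\chi$ assign a value modulo 2 to each vertex $v$ such that $(v,0)$ or $(v,1)$ occurs in $\bar a$. Call $\chi$ *$j$-safe* if
$$\chi(u)+\chi(v)\equiv\mathrm{dist}(u,v)\pmod 2\quad\text{whenever }\mathrm{dist}(u,v)\le2^{K-j},$$
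where distance is measured in the union of the copies of $G$. Let $\chi\bar a$ be obtained by replacing each entry $(v,\alpha)$ by $(v,\alpha+\chi(v))$ and keeping the other entries.

Let $B_\tau(\bar a)$ be the value in $I_\tau$ obtained by binding the first $j$ variables of $B$ to $\bar a$ and aggregating the rest. We prove by downward induction on $j$ that $B_0(\bar a)=B_1(\chi\bar a)$ for every $j$-safe $\chi$.

For $j=K$, adjacent vertices have different values of $\chi$. So the $match$ atoms of $\bar a$ in $I_0$ agree with those of $\chi\bar a$ in $I_1$. All other atoms are invariant under exchanging the two objects of a vertex. The two tuples thus have the same type, and the values agree.

For $j<K$, we extend $\chi$ to any one vertex $w$. If some $u$ in the domain of $\chi$ is within distance $2^{K-j-1}$ of $w$, set $\chi_w(w)=\chi(u)+\mathrm{dist}(u,w)$. Otherwise set $\chi_w(w)=0$.

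This does not depend on the choice of $u$. Two candidates $u,u'$ are within distance $2^{K-j}$ of each other. Shortest paths between $u$, $w$ and $u'$ form a closed walk of length at most $2^{K+1}$. This walk is shorter than the girth, so its length is even. Together with the safety of $\chi$, this gives $\chi(u)+\mathrm{dist}(u,w)\equiv\chi(u')+\mathrm{dist}(u',w)$. In particular $\chi_w(w)=\chi(w)$ when $w$ is already in the domain. The extension $\chi_w$ is $(j+1)$-safe.

Let $\iota$ map each object $(w,\alpha)$ to $(w,\alpha+\chi_w(w))$ and fix all other objects. This is a bijection. By the inductive hypothesis, $B_0(\bar a,o)=B_1(\chi\bar a,\iota(o))$ for every object $o$. The operator $\mathrm{agg}^{j+1}$ therefore receives the same multiset on both sides, which completes the induction.

Taking $j=0$ gives $B(I_0)=B(I_1)$. By (9), $B$ errs by at least $\beta^{1+\log^*K}/n$ on one of the two states. This proves (a).

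**Part (b).** Add a static predicate $client$ and change the reward as follows. Let $r(x,y)=1$ if $client(y)$ holds, $x$ is a witness, and
$$alive(e)\wedge mark(p)\wedge mark(q)\wedge\neg mark(p')\wedge\neg mark(q').$$
Let $r(x,y)=0$ otherwise. This domain satisfies A1–A3 and A4′.

Add $\Delta$ objects to both states and make them the only clients. With $b=0$ the width is at most $\Delta$, and now $nV^*(I_\tau)=\Delta\gamma^{t^*}P_\tau$. The bijection argument is unchanged. By the inequality in (9), $B$ errs by at least $\beta^{1+\log^*K}\Delta/n$ on one of the states. Taking $\Delta$ equal to the number of other objects gives $\Delta/n=1/2$, and hence the last claim. ∎
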